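\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Hu--Liang Synchronization Theorem for Discrete-Time Heterogeneous Multiagent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Hu and Liang
on autonomous synchronization of discrete-time heterogeneous multiagent systems.
The theorem concerns single-input agents on a connected undirected graph.
It assumes that the average of their initial system matrices is unstable and stabilizable,
and that the product of the moduli of its unstable eigenvalues lies below a threshold set by the Laplacian spectrum.
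The proof damps the common motion of the agents by a geometric weight.
The coefficients of the weighted system tend to a stable matrix,
so one stability estimate replaces the original two-stage argument and its three supporting lemmas.
The solvability of the underlying Riccati inequality, which the original proof quotes, is proved by an explicit construction.
The decoupling theorem and the rate estimate of Hu and Liang are also recovered in full.
A two-agent example shows that this rate cannot be improved in general.
\end{abstract}

\section{Introduction}

\subsection*{1. Background and Related Work}
A multiagent system (MAS) synchronizes when local interactions drive the differences between the agents' states to zero.
For identical single-input agents in discrete time on an undirected graph,
You and Xie \cite{YX} showed that this is governed by two numbers:
the product of the unstable eigenvalues of an agent,
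and the ratio of the extreme nonzero Laplacian eigenvalues.
Their gain is built from a Riccati inequality; see also \cite{HM}.

For heterogeneous agents, Yan, Chen and Middleton \cite{YCM} introduced autonomous synchronization,
in which the agents agree on their dynamics as well as their states, and neither is prescribed in advance.
The difficulty is that the common motion may be unstable,
and the remaining mismatch in the dynamics feeds this motion into the disagreement.
Hu, Chen and Zhang \cite{HCZ} studied this effect in continuous time,
as the asymptotic decoupling of stable modes in a linear time-varying (LTV) system.

Recently, Hu and Liang \cite{HL} proved that the condition of \cite{YX},
imposed only on the average of the initial system matrices,
suffices for autonomous synchronization in discrete time.
Theirs is the only earlier proof of this result known to us.
It rests on a decoupling theorem, which is proved in two stages with three lemmas.
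First, a similarity transformation and a product estimate bound the growth of the whole state.
Second, this bound is inserted into the equation for the stable modes,
which is treated by another similarity transformation and a scalar comparison lemma.
Uniformity in the initial state is obtained afterwards,
and the solvability of the Riccati inequality is quoted from \cite{HM}.

\subsection*{2. Contributions}
Theorems \ref{thm1}--\ref{thm3} below are the three theorems of \cite{HL},
with the same numbering, hypotheses and range of parameters.
The main one is Theorem \ref{thm2}. Our contribution is the proof.

First, we multiply the unstable component by $\gamma^t$,
where $\gamma$ is small enough to make that component stable,
but larger than the decay rate of its coupling to the stable component.
The weighted system then has a stable limit,
and the decoupling theorem follows in a few lines.
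No preliminary growth bound, adapted norm or comparison sequence is needed.

Second, we read the Riccati inequality geometrically.
It says that, in suitable coordinates, the system matrix becomes a contraction
once the input direction is shrunk by a given factor.
The stability of all disagreement modes is then immediate.
For a stabilizable pair and a factor below the critical value,
we construct such coordinates directly (Lemma \ref{lem1}).
Thus the whole argument uses only elementary linear algebra.

The tools have well-known precedents.
Time-dependent diagonal weights, or shearing transformations, are standard in asymptotic integration \cite{BL},
and the stability of systems with a stable limit is classical \cite{Ag}.
The statement of Lemma \ref{lem1} is known \cite{HM},
and its threshold goes back to work on quantized control \cite{EM,FX}.
Solving a Riccati equation through a scaled Lyapunov equation for its inverse
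is the approach of Zhou, Lin and Duan \cite{ZLD}, which we borrow for the unstable block.

\subsection*{3. Organization}
Section \ref{sec2} sets up the two problems.
Section \ref{sec3} proves the decoupling theorem,
and Section \ref{sec4} proves synchronization and the rate estimate.
Section \ref{sec5} solves an example in closed form,
and Section \ref{sec6} concludes.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the all-ones vector.
For a symmetric matrix, $P>0$ means positive definite. We put $0^0=1$.
We use the standard fact that the powers of a matrix with spectral radius less than $1$ tend to zero geometrically.

\subsection{Problem 1: Synchronization of MASs}
Consider a connected undirected graph on $N\ge2$ nodes,
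with weights $a_{i,j}=a_{j,i}\ge0$ and $a_{i,i}=0$.
Its Laplacian $L$ is given by $(Lx)_i=\sum_j a_{i,j}(x_i-x_j)$.
Fix an orthogonal matrix $Q$, with first column $\mathbf 1/\sqrt N$, such that
\[
Q^TLQ=\diag(\lambda_1,\dots,\lambda_N),
\]
where $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The agents obey
\begin{subequations}\label{mas}
\begin{align}
\xi_i(t+1)&=S_i(t)\xi_i(t)+Bu_i(t),\\
u_i(t)&=K_i(t)\sum_{j=1}^N a_{i,j}\bigl(\xi_j(t)-\xi_i(t)\bigr),\\
S_i(t+1)&=S_i(t)+c\sum_{j=1}^N a_{i,j}\bigl(S_j(t)-S_i(t)\bigr).\label{avg}
\end{align}
\end{subequations}
Here $\xi_i(t),B\in\mathbb R^p$ and $S_i(t)\in\mathbb R^{p\times p}$.
The row vectors $K_i(t)$ and the scalar $c$ are to be designed.
Stacking the states into $\xi(t)\in\mathbb R^{Np}$ gives $\xi(t+1)=\Gamma(t)\xi(t)$, where
\begin{equation}\label{Gamma}
\Gamma(t)=\diag_i\bigl(S_i(t)\bigr)-\diag_i\bigl(BK_i(t)\bigr)(L\otimes I_p).
\end{equation}

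\begin{definition}
System \eqref{mas} \emph{synchronizes} if $\xi_i(t)-\xi_j(t)\to0$ for all $i,j$ and every $\xi(0)$.
\end{definition}

\subsection{Problem 2: Asymptotic Decoupling of LTV Systems}
The second problem concerns a state $X_t\in\mathbb C^n$, split into components $Y_t$ and $Z_t$, with
\begin{equation}\label{ltv}
\begin{pmatrix}Y_{t+1}\\Z_{t+1}\end{pmatrix}
=\begin{pmatrix}A^*+R_{1,t}&R_{2,t}\\R_{3,t}&A^s+R_{4,t}\end{pmatrix}
\begin{pmatrix}Y_t\\Z_t\end{pmatrix}.
\end{equation}
The standing assumptions are
\begin{equation}\label{standing}
\rho(A^s)<1\le\rho(A^*),\qquad R_{k,t}\to0\quad(1\le k\le4).
\end{equation}

\begin{definition}
System \eqref{ltv} is \emph{asymptotically decoupled} if $Z_t\to0$ for every $X_0$.
\end{definition}

In the application, $Y_t$ is the common motion of the agents and $Z_t$ is their disagreement.

\section{Asymptotic Decoupling of LTV Systems by a Geometric Weight}\label{sec3}

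In this section, we show that one substitution turns decoupling into ordinary stability.

\begin{theorem}[{\cite[Theorem 1]{HL}}]\label{thm1}
Let system \eqref{ltv} satisfy \eqref{standing},
and let $\|R_{3,t}\|\le M\kappa^t$ for some $M>0$ and $0\le\kappa<1/\rho(A^*)$.
If $\max(\rho(A^s),\kappa\rho(A^*))<r<1$, then there is a constant $M_r$ such that
\[
\|Z_t\|\le M_r\|X_0\|r^t\quad\text{for all $t\ge0$ and all $X_0$.}
\]
\end{theorem}

\begin{proof}
Choose $\gamma$ with $\kappa<\gamma<r/\rho(A^*)$, so that $0<\gamma<1$, and put
\[
W_t=r^{-t}\begin{pmatrix}\gamma^tY_t\\Z_t\end{pmatrix}.
\]
Then $W_0=X_0$ and $W_{t+1}=F_tW_t$, where
\[
F_t=\frac1r\begin{pmatrix}\gamma(A^*+R_{1,t})&\gamma^{t+1}R_{2,t}\\
\gamma^{-t}R_{3,t}&A^s+R_{4,t}\end{pmatrix}.
\]
Since $\kappa<\gamma<1$, we have $F_t\to F:=r^{-1}\diag(\gamma A^*,A^s)$.
By the choice of $\gamma$ and $r$, $\rho(F)<1$.

Fix $m\ge1$ with $\|F^m\|<1$.
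The product $F_{t+m-1}\cdots F_t$ tends to $F^m$,
so its norm is at most $1$ for all $t$ from some $t_0$ on.
Hence $\|W_{t+m}\|\le\|W_t\|$ for $t\ge t_0$, and for every $t$,
\[
r^{-t}\|Z_t\|\le\|W_t\|\le\max_{k<t_0+m}\|W_k\|\le M_r\|X_0\|,
\]
where $M_r=\max_{k<t_0+m}\|F_{k-1}\cdots F_0\|$ and the empty product is $I$.
\end{proof}

\begin{remark}
The second paragraph of the proof is the classical estimate for a system with convergent coefficients.
Its counterpart in \cite{HL}, Lemma 2 there, is applied to the unweighted system.
It then bounds only the growth of $X_t$, and the decay of $Z_t$ needs a second argument.
Applied after the weighting, it gives the decay, the rate and the uniform constant together.
\end{remark}

\section{Application to Synchronization}\label{sec4}

In this section, we construct the gain and apply Theorem \ref{thm1} to system \eqref{mas}.
Let $S_\infty=\frac1N\sum_iS_i(0)$.
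Let $\mu$ be the product of the moduli of those eigenvalues of $S_\infty$
that have modulus at least $1$, counted with multiplicity. Put
\[
\alpha=\frac{2}{\lambda_2+\lambda_N},\qquad
\theta=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2},
\]
and $f(c)=\max_{j\ge2}|1-c\lambda_j|$.
This maximum is attained at $j=2$ or $j=N$, and $f(\alpha)=\theta$.
The assumptions are those of \cite{HL}.

\begin{assumption}\label{asm1}
The pair $(S_\infty,B)$ is stabilizable, that is, $\rho(S_\infty-BK)<1$ for some row vector $K$.
\end{assumption}

\begin{assumption}\label{asm2}
$\rho(S_\infty)\ge1$.
\end{assumption}

\begin{assumption}\label{asm3}
$\theta<1/\mu$.
\end{assumption}

The first two assumptions force $B\ne0$. The design uses a solution $P>0$ of the Riccati inequality
\begin{equation}\label{ric}
P-S_\infty^TPS_\infty+(1-\eta^2)\frac{S_\infty^TPBB^TPS_\infty}{B^TPB}>0.
\end{equation}

To interpret \eqref{ric}, define for a real vector $v\ne0$ and $\delta\in\mathbb R$
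\[
D_\delta(v)=I-(1-\delta)\frac{vv^T}{v^Tv}.
\]
This symmetric matrix multiplies $v$ by $\delta$ and fixes $v^\perp$.
Thus $D_\delta(v)^2=D_{\delta^2}(v)$, and $\|D_\delta(v)x\|$ is nondecreasing in $|\delta|$ for each $x$.
For an invertible real matrix $T$, put
\[
C_\delta(T)=D_\delta(TB)\,TS_\infty T^{-1}.
\]
If $P=T^TT$, the left side of \eqref{ric} equals $T^T\bigl(I-C_\eta(T)^TC_\eta(T)\bigr)T$. Therefore
\begin{equation}\label{geom}
P=T^TT\text{ solves \eqref{ric}}\iff\|C_\eta(T)\|<1.
\end{equation}

\begin{lemma}\label{lem1}
Under Assumptions \ref{asm1} and \ref{asm2}, inequality \eqref{ric} has a solution $P>0$ whenever $0\le\eta<1/\mu$.
\end{lemma}

\begin{proof}
We find $T$ with $\|C_\eta(T)\|<1$.
A real change of basis can be absorbed into $T$, so we may assume that
\[
S_\infty=\diag(U,V),\qquad B=\begin{pmatrix}b\\d\end{pmatrix},
\]
where $U$ is $q\times q$ with all eigenvalues of modulus at least $1$, and $\rho(V)<1$.
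(If $q=p$, omit the second block throughout.)
Note that $|\det U|=\mu$. Choose $s>1$ with $\eta s^q\mu\le1$. The convergent series
\[
G=\sum_{k\ge1}(sU)^{-k}bb^T(sU^T)^{-k},\quad
E=\sum_{k\ge0}V^k(V^T)^k
\]
satisfy
\begin{equation}\label{stein}
s^2UGU^T=G+bb^T,\qquad VEV^T=E-I.
\end{equation}

Clearly $E>0$. Also $G>0$.
Indeed, the complex kernel of $G$ consists of the $w$ with $b^T(U^T)^{-k}w=0$ for all $k\ge1$,
so it is invariant under $(U^T)^{-1}$.
If nonzero, it would contain an eigenvector $w$ of $U^T$, and then $b^Tw=0$.
For every $K$, the row $(w^T,0)$ would be a left eigenvector of $S_\infty-BK$
with eigenvalue of modulus at least $1$, contrary to Assumption \ref{asm1}.

Take $T_\epsilon=\diag(G^{-1/2},\epsilon E^{-1/2})$ with $\epsilon>0$.
Then $T_\epsilon S_\infty T_\epsilon^{-1}=\diag(\tilde U,\tilde V)$ does not depend on $\epsilon$.
With $\tilde b=G^{-1/2}b$, equations \eqref{stein} become
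\[
s^2\tilde U\tilde U^T=I+\tilde b\tilde b^T,\qquad
\tilde V\tilde V^T=I-E^{-1}.
\]
The second gives $\|\tilde V\|<1$.
Taking determinants in the first gives $1+\|\tilde b\|^2=s^{2q}\mu^2$, so $\tilde b\ne0$.
Hence the matrix $s^2D_\eta(\tilde b)\tilde U\tilde U^TD_\eta(\tilde b)$
fixes $\tilde b^\perp$ and multiplies $\tilde b$ by $\eta^2s^{2q}\mu^2\le1$.
It follows that $\|D_\eta(\tilde b)\tilde U\|\le1/s<1$.

Finally, as $\epsilon\to0$ we have $T_\epsilon B\to(\tilde b^T,0)^T\neq0$, and so
\[
C_\eta(T_\epsilon)\to\diag\bigl(D_\eta(\tilde b)\tilde U,\tilde V\bigr).
\]
The limit has norm less than $1$.
By \eqref{geom}, $P=\diag(G^{-1},\epsilon^2E^{-1})$ solves \eqref{ric} for small $\epsilon>0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 2]{HL}}]\label{thm2}
Let Assumptions \ref{asm1}--\ref{asm3} hold. Choose
\begin{equation}\label{crange}
c\in\left(\frac{1-1/\rho(S_\infty)}{\lambda_2},\ \frac{1+1/\rho(S_\infty)}{\lambda_N}\right),
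\end{equation}
a number $\eta\in[\theta,1/\mu)$, and a solution $P>0$ of \eqref{ric}.
Such choices exist, and for each of them system \eqref{mas} synchronizes under the gains
\begin{equation}\label{gain}
K_i(t)=\alpha\,\frac{B^TPS_i(t)}{B^TPB}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\rho(S_\infty)\ge1$, condition \eqref{crange} is equivalent to $f(c)<1/\rho(S_\infty)$.
It holds for $c=\alpha$, because $f(\alpha)=\theta<1/\mu\le1/\rho(S_\infty)$.
Assumption \ref{asm3} provides $\eta$, and Lemma \ref{lem1} provides $P$.
Now fix any admissible $c$, $\eta$ and $P$, and put
\begin{equation}\label{Kinf}
K_\infty=\alpha\,\frac{B^TPS_\infty}{B^TPB}.
\end{equation}

Write $P=T^TT$. By the definition of $C_\delta$,
\[
T(S_\infty-\lambda_jBK_\infty)T^{-1}=C_{1-\alpha\lambda_j}(T).
\]
For $j\ge2$ we have $|1-\alpha\lambda_j|\le\theta\le\eta$, so \eqref{geom} gives
\begin{equation}\label{stable}
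\rho(S_\infty-\lambda_jBK_\infty)\le\|C_{1-\alpha\lambda_j}(T)\|\le\|C_\eta(T)\|<1.
\end{equation}

Next, collect any fixed entry of the $N$ matrices $S_i(t)-S_\infty$ into a vector.
This vector starts in $\mathbf 1^\perp$, and \eqref{avg} multiplies it by $I-cL$ at each step.
As $I-cL$ maps $\mathbf 1^\perp$ into itself with norm $f(c)$, we get $S_i(t)-S_\infty=O(f(c)^t)$.
By \eqref{Gamma} and \eqref{gain}, $\Gamma(t)$ is a linear function of $(S_1(t),\dots,S_N(t))$. Hence
\[
\Gamma(t)=I_N\otimes S_\infty-L\otimes BK_\infty+O(f(c)^t).
\]
Thus $X_t=(Q^T\otimes I_p)\xi(t)$ satisfies \eqref{ltv} with
\[
A^*=S_\infty,\qquad A^s=\diag_{j\ge2}(S_\infty-\lambda_jBK_\infty),
\]
and all $R_{k,t}=O(f(c)^t)$.
By \eqref{stable} and $f(c)<1/\rho(S_\infty)\le1$,
Theorem \ref{thm1} applies with $\kappa=f(c)$, so $Z_t\to0$.

Finally, $\|Z_t\|$ is the distance from $\xi(t)$ to the subspace $\{\mathbf 1\otimes y:y\in\mathbb R^p\}$. Therefore
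\begin{equation}\label{dist}
\|\xi_i(t)-\xi_j(t)\|\le2\|Z_t\|\to0,
\end{equation}
which is the assertion.
\end{proof}

\begin{remark}
In \cite{HL}, the range $\theta\le\eta<1/\mu$ is fixed at the start of the proof.
We have moved it into the statement.
As in \cite{HL}, the differences $S_i(0)-S_j(0)$ may be arbitrarily large.
\end{remark}

The same argument contains the rate estimate.

\begin{theorem}[{\cite[Theorem 3]{HL}}]\label{thm3}
Under the assumptions and the design of Theorem \ref{thm2}, with $K_\infty$ as in \eqref{Kinf}, the number
\[
r^*=\max\Bigl(\rho(S_\infty)f(c),\ \max_{j\ge2}\rho(S_\infty-\lambda_jBK_\infty)\Bigr)
\]
is less than $1$. For each $r\in(r^*,1)$ there is a constant $M_r$ such that
\[
\|\xi_i(t)-\xi_j(t)\|\le M_r\|\xi(0)\|r^t
\]
for all $i$, $j$, $t$ and $\xi(0)$.
For $c=\alpha$, the first term in $r^*$ is $\rho(S_\infty)\theta$.
\end{theorem}

\begin{proof}
In the preceding proof, $r^*=\max(\kappa\rho(A^*),\rho(A^s))<1$ and $\|X_0\|=\|\xi(0)\|$.
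Insert the bound of Theorem \ref{thm1} into \eqref{dist}.
\end{proof}

\section{An Exactly Solvable Example}\label{sec5}

Remark 8 of \cite{HL} leaves open whether the range $(r^*,1)$ is optimal.
The following example shows that it cannot be enlarged in general.
We do not claim that $r^*$ is the exact rate of every system.

\begin{example}
Take $N=2$, $p=1$, $B=1$ and $a_{1,2}=1/2$, so that $\lambda_2=\alpha=1$ and $\theta=0$.
Let $S_1(0)=a+h$ and $S_2(0)=a-h$, with $a\ge1$ and $h\ne0$.
Assumptions \ref{asm1}--\ref{asm3} hold, and \eqref{gain} gives $K_i(t)=S_i(t)$ for every $P>0$.
For any real $c$, system \eqref{mas} reduces to
\begin{align*}
\xi_i(t+1)&=\tfrac12S_i(t)\bigl(\xi_1(t)+\xi_2(t)\bigr),\\
S_1(t)-a&=a-S_2(t)=h(1-c)^t.
\end{align*}
The sum $\xi_1+\xi_2$ is multiplied by $a$ at each step, and so
\[
\xi_1(t+1)-\xi_2(t+1)=h\bigl(\xi_1(0)+\xi_2(0)\bigr)\bigl(a(1-c)\bigr)^t.
\]
The system therefore synchronizes exactly when $1-1/a<c<1+1/a$, which is the interval \eqref{crange}.
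When $\xi_1(0)+\xi_2(0)\ne0$, its rate is exactly $a|1-c|=r^*$.
\end{example}

\section{Conclusion and Future Work}\label{sec6}
A geometric weight on the unstable modes reduces the decoupling theorem of Hu and Liang
to the stability of a system with a stable limit.
Together with a geometric solution of the Riccati inequality,
this proves their synchronization theorem and rate estimate from elementary linear algebra,
under their Assumptions \ref{asm1}--\ref{asm3}.

The protocol is unchanged, so it still needs $\lambda_2$, $\lambda_N$ and $S_\infty$.
The fully distributed discrete-time problem posed in \cite{YC} is not addressed here.

\end{document}
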